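\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Global uniqueness for distributions with equal $L_p$- and $L_q$-quantiles, $q$ an integer below $p$, with a characterization of the Student $t$ distribution by expectiles}
\author{Claude}
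\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L_p$- and $L_q$-quantiles of a Student $t$ distribution with $p+q-1$ degrees of freedom agree at every level. This paper proves converse statements for every integer $q\ge1$ and every real $p>q$, among all non-degenerate distributions with a finite absolute moment of order $p-1$. If the two curves agree, then both tails are asymptotic to $c\,y^{-(p+q-1)}$ for one constant $c>0$, and the distribution is determined by $c$ and its first $q$ moments. For $q\in\{1,2\}$ it must be a Student $t$ distribution, up to location and scale. In particular, for every $p>2$, equality of expectiles and $L_p$-quantiles characterizes the Student $t$ distribution with $p+1$ degrees of freedom. For every integer $q\ge3$ this unconditional characterization fails at $p=q+1$.

\medskip
\noindent\textbf{Keywords}: characterization, expectiles, generalized quantiles, partial moments, regular variation, Student $t$ distribution.
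\end{abstract}

\section{Introduction}

Quantiles and the expectiles of \cite{NP87} are standard tools in regression and in risk measurement. They are the members of order one and two of the family of $L_p$-quantiles of \cite{Chen96}, each of which balances an upper partial moment against a lower one. Their properties as risk measures are studied in \cite{BKMR14} and their behavior at extreme levels in \cite{DGS19}. Since the order has to be chosen by the user, it is natural to ask for which distributions two different orders give the same answer at all levels.

The Student $t$ family supplies examples. \cite{BBP17} proved that with $n$ degrees of freedom the $L_n$-quantiles are the ordinary quantiles. \citet[Theorem 4.1]{BMP22} showed that the orders $j$ and $n-j+1$ coincide for each $j\in\{1,\dots,n\}$, and \cite{BMP24} extended this to real orders and real degrees of freedom. Much less has been published in the opposite direction. \cite{Koenker93} showed that equality of quantiles and expectiles forces the $t_2$ distribution, and \cite{Zou14} allowed a change of level between the two curves. The regression property of order statistics by which \cite{AN10} characterized the $t_3$ distribution amounts to the equality of quantiles and $L_3$-quantiles. \cite{YA10} and \cite{Wang11} reached other degrees of freedom by modifying that quadratic regression, but their conditions no longer compare two $L_p$-quantiles. In these low-order problems the condition reduces to a differential equation that can be integrated. For general orders it is a nonlinear integral equation that couples the two tails.

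This paper makes two contributions. Both concern an integer order $q\ge1$ and a real order $p>q$, and assume only that the distribution is non-degenerate and has the absolute moment of order $p-1$ needed to define its $L_p$-quantiles. No density, symmetry, regular variation or closeness to the Student $t$ distribution is assumed.

First, we show that a distribution with equal $L_p$- and $L_q$-quantiles has two asymptotically equal power tails of index $p+q-1$, and that it is determined by its tail constant and its first $q$ moments (Theorem \ref{th:rigid}). This gives a global converse, with finitely many side conditions, for every pair of distinct orders in the theorem of \cite{BMP22}.

Second, we remove the side conditions when $q\le2$ (Theorem \ref{th:main}). For $q=1$ they are absorbed by location and scale. For expectiles one condition is left over, and eliminating it when $p>3$ is the main step. The outcome is that, for every $p>2$, expectiles and $L_p$-quantiles coincide only for the Student $t$ distribution with $p+1$ degrees of freedom and its affine images. Explicit examples show that no integer $q\ge3$ has the analogous property for all $p$.

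The proofs adapt several classical ideas. The tail analysis follows the use of the theorem of \cite{CD60} in characterization problems, for which see \cite{RS94}. The conserved quantity in Appendix \ref{A:tail} generalizes the constant product of first partial moments that underlies the $t_2$ case (see \citealp{YA10}). The sign argument in Appendix \ref{A:rigid} is a version for jump kernels of the inequality of \cite{Kato72}. The last step combines sign-change arguments in the style of \cite{Karlin68} with a comparison over scales, in the spirit of the sliding method of \cite{BN91}.

Section \ref{sec:bg} fixes the notation and states the known results that we use. Section \ref{sec:rigid} treats tails and moments for any integer $q$, and Section \ref{sec:main} contains the characterization. The longer proofs are deferred to the Appendix.

\section{Mathematical background}\label{sec:bg}

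Throughout, $q\in\N=\{1,2,\dots\}$ and $p>q$ is real. We put
$$
a=q-1,\qquad b=p-1,\qquad \delta=p-q,\qquad \nu=p+q-1,\qquad C=1/B(\delta,q),
$$
where $B$ is the Beta function. We write $x_+=\max(x,0)$ and $x^{\langle r\rangle}=\sgn(x)|x|^r$. The upper and lower partial moments of order $r>0$ of a random variable $Y$ are
$$
U_r(m)=\E[(Y-m)_+^r],\qquad D_r(m)=\E[(m-Y)_+^r],
$$
and we set $U_0(m)=\PP(Y>m)$ and $D_0(m)=\PP(Y\le m)$. By Tonelli's theorem,
\begin{equation}\label{eq:frac}
U_b(m)=C\int_m^\infty(y-m)^{\delta-1}U_a(y)\dd y,\qquad
D_b(m)=C\int_{-\infty}^m(m-x)^{\delta-1}D_a(x)\dd x.
\end{equation}

For $r>1$, $\E|Y|^{r-1}<\infty$ and $\tau\in(0,1)$, the $L_r$-quantile $\rho_{r,\tau}(Y)$ is the unique solution $m$ of
$$
\tau\,U_{r-1}(m)=(1-\tau)\,D_{r-1}(m).
$$
Expectiles correspond to $r=2$. We denote by $\cC_{p,q}$ the class of non-degenerate random variables $Y$ such that $\E|Y|^{p-1}<\infty$ and
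$$
\rho_{p,\tau}(Y)=\rho_{q,\tau}(Y)\qquad\text{for all }\tau\in(0,1).
$$
For $q=1$ this means that $\rho_{p,\tau}(Y)$ is a $\tau$-quantile of $Y$. The class is invariant under non-constant affine maps, including $Y\mapsto-Y$.

For $s>0$, let $Z_s$ have density proportional to $(s^2+y^2)^{-(\nu+1)/2}$. It is a rescaled Student $t$ variable with $\nu$ degrees of freedom. By \cite{BMP22,BMP24}, its partial moments satisfy
\begin{equation}\label{eq:student}
\frac{U_b(m)}{U_a(m)}=\frac{D_b(m)}{D_a(m)}=(s^2+m^2)^{\delta/2},\qquad m\in\R,
\end{equation}
so that $Z_s\in\cC_{p,q}$. To check \eqref{eq:student}, substitute $t\mapsto(s^2+m^2)/t$ in $\int_0^\infty t^b\big(s^2+(m\pm t)^2\big)^{-(\nu+1)/2}\dd t$.

We also need two classical theorems.
\begin{itemize}
\item \emph{Choquet--Deny theorem} \citep{CD60}. If the random variable $\xi$ has a density, then every bounded continuous $g$ with $g(x)=\E[g(x+\xi)]$ for all $x\in\R$ is constant.
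\item \emph{Monotone density theorem} \citep[Section 1.7]{BGT87}. If $u$ is nonincreasing and $\int_m^\infty u\sim\kappa m^{-r}$ as $m\to\infty$, with $\kappa,r>0$, then $u(m)\sim\kappa r\,m^{-r-1}$.
\end{itemize}

\section{Tails and moments of distributions with equal $L_p$- and $L_q$-quantiles}\label{sec:rigid}

We begin by expressing membership in $\cC_{p,q}$ through partial moments.

\begin{lemma}\label{lem:id}
Let $Y$ be non-degenerate with $\E|Y|^b<\infty$. Then $Y\in\cC_{p,q}$ if and only if
\begin{equation}\label{eq:id}
D_a(m)U_b(m)=D_b(m)U_a(m)\qquad\text{for all }m\in\R.
\end{equation}
In that case the four functions in \eqref{eq:id} are positive and continuous on $\R$.
\end{lemma}

\begin{proof}
Let $I$ be the interior of the convex hull of the support of $Y$. For $r>0$, the function $\tau_r=D_r/(D_r+U_r)$ is a continuous increasing bijection of $I$ onto $(0,1)$, with inverse $\tau\mapsto\rho_{r+1,\tau}(Y)$. Hence, for $q\ge2$, membership is equivalent to \eqref{eq:id} on $I$. For $q=1$ it means that $\PP(Y<m)\le\tau_b(m)\le D_0(m)$ on $I$. Then $D_0=\tau_b$ at the continuity points of $D_0$ in $I$, and on all of $I$ by right continuity, so the same equivalence holds.

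Suppose that \eqref{eq:id} holds on $I$ and that $m^*=\sup I$ is finite. As $m\uparrow m^*$ we have $U_b(m)/U_a(m)\le(m^*-m)^\delta\to0$, whereas $D_b(m)/D_a(m)$ stays away from zero. This is impossible. The left endpoint is treated in the same way, so $I=\R$, and all the claims follow.
\end{proof}

For $Y\in\cC_{p,q}$ we write
$$
w=U_b/U_a=D_b/D_a.
$$
The next result identifies the tails. If regular variation is assumed, the value of the index is suggested by the asymptotics of extreme $L_p$-quantiles in \cite{DGS19}. Here regular variation is a conclusion.

\begin{proposition}\label{prop:tail}
Let $q\in\N$, $p>q$ and $Y\in\cC_{p,q}$. There is a constant $c(Y)\in(0,\infty)$ such that
$$
\lim_{y\to\infty}y^{\nu}\,\PP(Y>y)=\lim_{y\to\infty}y^{\nu}\,\PP(Y<-y)=c(Y).
$$
\end{proposition}

\begin{proof}
See Appendix \ref{A:tail}.
\end{proof}

Since $\nu>q$, every member of $\cC_{p,q}$ has a finite moment of order $q$. The tail constant and the moments up to that order turn out to separate all the distributions in the class.

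\begin{theorem}\label{th:rigid}
Let $q\in\N$ and $p>q$. If $Y_1,Y_2\in\cC_{p,q}$ satisfy
$$
\E[Y_1^j]=\E[Y_2^j]\quad\text{for }j=1,\dots,q,\qquad\text{and}\qquad c(Y_1)=c(Y_2),
$$
then $Y_1\overset{d}{=}Y_2$. When $q$ is even and $p\le q+1$, the condition $c(Y_1)=c(Y_2)$ can be omitted.
\end{theorem}

\begin{proof}
See Appendix \ref{A:rigid}.
\end{proof}

Taking $q=j$ and $p=n-j+1>j$ gives a converse to Theorem 4.1 of \cite{BMP22}. Among the distributions with the same first $j$ moments and the same tail constant as $t_n$, only $t_n$ has equal $L_j$- and $L_{n-j+1}$-quantiles. Symmetry can also be read from finitely many moments.

\begin{corollary}\label{cor:sym}
Let $q\in\N$ and $p>q$. A variable $Y\in\cC_{p,q}$ is symmetric about its mean if and only if its odd central moments of order at most $q$ vanish. In particular, every member of $\cC_{p,2}$ is symmetric about its mean.
\end{corollary}

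\begin{proof}
Necessity is clear. For sufficiency, apply Theorem \ref{th:rigid} to $Y-\E[Y]$ and $\E[Y]-Y$, which have the same tail constant by Proposition \ref{prop:tail}.
\end{proof}

\section{On the characterization of the Student $t$ distribution}\label{sec:main}

For $q=2$, Theorem \ref{th:rigid} involves the mean, the variance and the tail constant, while the Student $t$ family offers only two free parameters. Our main result shows that the third number is forced by the other two.

\begin{theorem}\label{th:main}
Let $q\in\{1,2\}$, let $p>q$ be real, and let $Y$ be non-degenerate with $\E|Y|^{p-1}<\infty$. Then
$$
\rho_{p,\tau}(Y)=\rho_{q,\tau}(Y)\qquad\text{for all }\tau\in(0,1)
$$
if and only if $Y$ has, up to location and scale, the Student $t$ distribution with $p+q-1$ degrees of freedom.
\end{theorem}

\begin{proof}
The ``if'' part is \eqref{eq:student}. Conversely, let $Y\in\cC_{p,q}$ and, after a translation, $\E[Y]=0$. If $q=1$, choose $s$ with $c(Z_s)=c(Y)$. If $q=2$ and $p\le3$, choose $s$ with $\E[Z_s^2]=\E[Y^2]$. In both cases Theorem \ref{th:rigid} gives $Y\overset{d}{=}Z_s$. The remaining case, $q=2$ and $p>3$, is proved in Appendix \ref{A:main}.
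\end{proof}

The characterization carries over to portfolios of several risks.

\begin{corollary}
Let $p>2$ and let $X$ be a random vector in $\R^d$, not concentrated on an affine hyperplane, with $\E\|X\|^{p-1}<\infty$. The expectiles and the $L_p$-quantiles of $u^\top X$ coincide at all levels and for all $u\ne0$ if and only if $X$ has a multivariate Student $t$ distribution with $p+1$ degrees of freedom.
\end{corollary}

\begin{proof}
Projections of a multivariate Student $t$ vector are Student $t$ variables with the same degrees of freedom, which proves sufficiency. Conversely, by Theorem \ref{th:main} every projection of $X$ is an affine image of $t_{p+1}$, so $X$ has finite second moments. The multivariate $t_{p+1}$ vector with the mean and covariance of $X$ then has the same one-dimensional projections as $X$, and the Cram\'er--Wold theorem applies.
\end{proof}

Finally, we show that Theorem \ref{th:main} extends to no further integer $q$.

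\begin{proposition}\label{prop:ex}
Let $q\ge3$ be an integer. Then $\cC_{q+1,q}$ contains variables that are not affine images of a Student $t$ variable. If $q$ is odd, the vectors $(\E[Y],\dots,\E[Y^q],c(Y))$ with $Y\in\cC_{q+1,q}$ form a subset of $\R^{q+1}$ with non-empty interior. For odd $q$ and $p=q+1$, therefore, no condition of Theorem \ref{th:rigid} can be omitted.
\end{proposition}

\begin{proof}
See Appendix \ref{A:ex}.
\end{proof}

\begin{remark}
Our proofs use that $D_a+(-1)^aU_a$ is a polynomial, so they do not cover a non-integer smaller order $q$. Nor do we decide whether one of the conditions of Theorem \ref{th:rigid} is redundant when $q\ge4$ is even and $p>q+1$.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:tail}}\label{A:tail}

\textbf{Proposition \ref{prop:tail}.} Both tails of $Y\in\cC_{p,q}$ are asymptotic to $c(Y)\,y^{-\nu}$, with $0<c(Y)<\infty$.

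\begin{proof}
\emph{Step 1: one tail.} Put $\eta=\min(1,b)$. For $r\in\{a,b\}$, the function $|(1-x)^r\mathbf 1_{\{x\le1\}}-1|$ is bounded by a multiple of $|x|^\eta+|x|^b$. Hence $D_r(m)=m^r(1+O(m^{-\eta}))$ and $w(m)=m^\delta(1+O(m^{-\eta}))$ as $m\to\infty$.

Let $g(x)=e^{px}U_a(e^x)$, and let $\xi$ have the density $Ce^{-qt}(1-e^{-t})^{\delta-1}$ on $(0,\infty)$. The substitution $y=e^{x+t}$ in \eqref{eq:frac} gives $e^{qx}U_b(e^x)=\E[g(x+\xi)]$. Thus $U_b=wU_a$ becomes
\begin{equation}\label{eq:renewal}
\E[g(x+\xi)]=(1+\varepsilon(x))\,g(x),\qquad \varepsilon(x)=O(e^{-\eta x})\ \text{ as }x\to\infty.
\end{equation}
Define
$$
\Phi(x)=\E\Big[\int_x^{x+\xi}g(t)\dd t\Big]=\int_0^\infty g(x+t)\,\PP(\xi>t)\dd t>0.
$$
It is finite, because on $[1,\infty)$ the function $\PP(\xi>t)$ is bounded by a multiple of the density of $\xi$. We have
$$
\Phi(x')-\Phi(x)=\int_x^{x'}\varepsilon(t)g(t)\dd t,\qquad \int_x^{x+1}g(t)\dd t\le\frac{\Phi(x)}{\PP(\xi>1)},
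$$
where the first relation follows from \eqref{eq:renewal}. Therefore $\sup_{0\le t\le1}|\Phi(x+t)/\Phi(x)-1|=O(e^{-\eta x})$, and $\Phi(x)$ has a limit $\Phi_\infty\in(0,\infty)$ as $x\to\infty$.

Since $U_a$ is nonincreasing, $g(x+1)\le e^p\int_x^{x+1}g$ and $g(x)\le e^{px}U_a(0)$. So $g$ is bounded on $\R$. Then $G(x)=\E[g(x+\xi)]$ is bounded and uniformly continuous, and $g-G\to0$ at $+\infty$. By the Arzel\`a--Ascoli theorem, every sequence $x_n\to\infty$ has a subsequence along which $g(x_n+\cdot)$ converges locally uniformly to a bounded continuous function $g_\infty$. By dominated convergence, $g_\infty(x)=\E[g_\infty(x+\xi)]$. The Choquet--Deny theorem shows that $g_\infty$ is constant, and the constant must be $\kappa_+=\Phi_\infty/\E[\xi]$. Applying the same argument to $-Y$, we obtain $\kappa_\pm\in(0,\infty)$ with
\begin{equation}\label{eq:kappa}
U_a(m)\sim\kappa_+m^{-p},\qquad D_a(-m)\sim\kappa_-m^{-p},\qquad m\to\infty.
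\end{equation}

\emph{Step 2: the two constants agree.} For $x<y$ let $\Pi(x,y)=C(y-x)^{\delta-1}D_a(x)U_a(y)$, and put
\begin{equation}\label{eq:W}
W(m)=\int_{-\infty}^m\int_m^\infty\Pi(x,y)\dd y\dd x.
\end{equation}
This is finite by \eqref{eq:kappa}, as $\delta>0$ and $\delta-1-p<-1$. By \eqref{eq:frac}, the two marginals of $\Pi$ are $D_aU_b$ and $D_bU_a$. Hence, for $m<m'$,
$$
W(m')-W(m)=\int_m^{m'}(D_aU_b-D_bU_a)=0,
$$
so $W$ is constant. Now let $m\to\infty$. The part of \eqref{eq:W} with $x<0$ tends to zero because $W(0)<\infty$. In the remaining part substitute $x=mu$ and $y=mv$. Since $D_a(mu)\le D_a(m)=O(m^a)$, dominated convergence gives
$$
W=\kappa_+\,C\int_0^1\int_1^\infty(v-u)^{\delta-1}u^av^{-p}\dd v\dd u.
$$
The variables $Y$ and $-Y$ have the same constant $W$, so $\kappa_+=\kappa_-$.

Finally, $U_r(m)=r\int_m^\infty U_{r-1}$ for $r=1,\dots,a$. Applying the monotone density theorem $a$ times to each tail proves the proposition, with $c(Y)=\kappa_+\,p(p+1)\cdots(p+a-1)/a!$.
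\end{proof}

\subsection{Proof of Theorem \ref{th:rigid}}\label{A:rigid}

\textbf{Theorem \ref{th:rigid}.} A distribution in $\cC_{p,q}$ is determined by its first $q$ moments and its tail constant, and by those moments alone if $q$ is even and $p\le q+1$.

\medskip
We first isolate the sign argument.

\begin{lemma}\label{lem:sign}
Let $K\ge0$ be measurable on $\R^2$ and positive almost everywhere, and suppose that $\Lambda(x)=\int K(x,y)\dd y$ is locally bounded. Let $\psi$ be measurable and locally bounded, with
$$
\psi(y)\Lambda(y)=\int\psi(x)K(x,y)\dd x\qquad\text{for all }y,
$$
and assume that
$$
\omega(R)=\int_{|x|>R}\int_{|y|\le R}|\psi(x)|K(x,y)\dd y\dd x\longrightarrow0\qquad\text{as }R\to\infty.
$$
Then either $\psi\ge0$ almost everywhere or $\psi\le0$ almost everywhere.
\end{lemma}

\begin{proof}
Let $S=\{\psi>0\}$ and $S_R=S\cap[-R,R]$. Integrating the equation over $y\in S_R$ gives
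$$
\int_{S_R}\psi(x)\Lambda(x)\dd x\le\int_{S_R}\psi(x)\int_{S}K(x,y)\dd y\dd x+\omega(R).
$$
Thus $\int_{S_R}\psi(x)\int_{\R\setminus S}K(x,y)\dd y\dd x\le\omega(R)$. Letting $R\to\infty$ shows that $S$ or its complement is a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rigid}]
A superscript $(i)$ refers to $Y_i$, and a bar denotes the sum over $i=1,2$. Let $\phi=D_a^{(1)}-D_a^{(2)}$, which is continuous. Since $D_a$ determines the distribution, it suffices to prove that $\phi=0$.

For integers $0\le j\le q$ we have $D_j(m)+(-1)^jU_j(m)=\E[(m-Y)^j]$, and this polynomial is the same for $Y_1$ and $Y_2$. The case $j=a$ gives
$$
U_a^{(1)}-U_a^{(2)}=(-1)^q\phi,
$$
so $\phi(x)=O(|x|^{-p})$ at both ends by \eqref{eq:kappa}. Since $q\int_{-\infty}^0D_a=D_q(0)$ and $q\int_0^\infty U_a=U_q(0)$, the case $j=q$ gives
\begin{equation}\label{eq:zero}
\int_\R\phi(x)\dd x=0.
\end{equation}
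Subtract the two instances of \eqref{eq:id}, using \eqref{eq:frac} and the elementary identity
\begin{equation}\label{eq:polar}
2(u_1v_1-u_2v_2)=(u_1-u_2)(v_1+v_2)+(u_1+u_2)(v_1-v_2).
\end{equation}
The result is the linear equation
\begin{equation}\label{eq:lin}
\phi(y)A(y)=\int_\R\phi(x)J(x,y)\dd x,\qquad y\in\R,
\end{equation}
where $A=\bar U_b-(-1)^q\bar D_b$, $J(y,y)=0$ and
$$
J(x,y)=\begin{cases}C(y-x)^{\delta-1}\,\bar U_a(y),&x<y,\\[2pt]
(-1)^{q+1}C(x-y)^{\delta-1}\,\bar D_a(y),&x>y.\end{cases}
$$
The key observation is that, by \eqref{eq:frac} again,
\begin{equation}\label{eq:row}
\int_\R J(x,y)\dd y=A(x).
\end{equation}

When $c(Y_1)=c(Y_2)$, the constants in \eqref{eq:kappa} agree. Then, for both values of $i$, $\phi=o(U_a^{(i)})$ at $+\infty$ and $\phi=o(D_a^{(i)})$ at $-\infty$. Comparison with \eqref{eq:W} at $m=\pm R$ yields
\begin{equation}\label{eq:flux}
\int_{|x|>R}\int_{|y|\le R}|\phi(x)J(x,y)|\dd y\dd x\le o(1)\,\big(W^{(1)}+W^{(2)}\big)\longrightarrow0.
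\end{equation}

\emph{Case 1: $q$ odd.} Here $J>0$ off the diagonal. By \eqref{eq:lin}--\eqref{eq:flux} and Lemma \ref{lem:sign}, $\phi$ does not change sign. Then \eqref{eq:zero} gives $\phi=0$.

\emph{Case 2: $q$ even and $\delta>1$.} Now $J(x,y)$ is strictly decreasing in $x$ for each $y$, and $A=\bar U_b-\bar D_b$ has a unique zero $x_0$. Put
$$
K(x,y)=\sgn(x_0-x)\big(J(x,y)-J(x_0,y)\big),\qquad\psi(x)=\sgn(x_0-x)\,\phi(x).
$$
Then $K(x,y)>0$ whenever $x\ne x_0$, and $\int K(x,y)\dd y=|A(x)|$ by \eqref{eq:row}. From \eqref{eq:zero} and \eqref{eq:lin},
$$
\psi(y)|A(y)|=\int_\R\psi(x)K(x,y)\dd x,\qquad y\in\R.
$$
The condition $\omega(R)\to0$ follows from \eqref{eq:flux} and from the integrability of $\phi$ and of $J(x_0,\cdot)$. By Lemma \ref{lem:sign}, $\psi$ does not change sign. At $y=x_0$ the left-hand side of the last equation vanishes, so $\psi=0$ almost everywhere and $\phi=0$.

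\emph{Case 3: $q$ even and $\delta\le1$.} This case does not use the tail constants. By \eqref{eq:zero}, $H(m)=\int_{-\infty}^m\phi$ vanishes at $\pm\infty$. If $H$ is not identically zero, we may assume, exchanging $Y_1$ and $Y_2$ if necessary, that it has a positive global maximum at some $y$. Then $\phi(y)=0$.

Write $t^{\delta-1}=\mu((t,\infty])$, where $\mu$ is the unit mass at $\infty$ if $\delta=1$ and has density $(1-\delta)r^{\delta-2}$ otherwise. By Fubini's theorem,
\begin{align*}
\int_0^\infty t^{\delta-1}\phi(y-t)\dd t&=\int\big(H(y)-H(y-r)\big)\,\mu(\mathrm dr)>0,\\
\int_0^\infty t^{\delta-1}\phi(y+t)\dd t&=\int\big(H(y+r)-H(y)\big)\,\mu(\mathrm dr)<0.
\end{align*}
So the right-hand side of \eqref{eq:lin} is positive while the left-hand side is zero. This contradiction shows that $\phi=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{A:main}

\textbf{Theorem \ref{th:main}, remaining case.} If $p>3$, $Y\in\cC_{p,2}$ and $\E[Y]=0$, then $Y\overset{d}{=}Z_s$ for some $s>0$.

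\medskip
By Corollary \ref{cor:sym}, $Y$ is symmetric. Put $\beta=p-3>0$, so that $b=\beta+2$, $\delta=\beta+1$ and $C=b(b-1)$. Let
$$
T=U_1,\qquad P(m)=D_b(m)-U_b(m)=\E\big[(m-Y)^{\langle b\rangle}\big].
$$
For $x\ge0$ we have $2T(x)=\E[(|Y|-x)_+]$. So the restriction of $T$ to $[0,\infty)$ determines the distribution of $Y$, and
\begin{equation}\label{eq:mom}
\E|Y|^r=2r(r-1)\int_0^\infty x^{r-2}T(x)\dd x,\qquad 1<r\le b.
\end{equation}
Since $D_1(m)-U_1(m)=m$, we have $P(m)=m\,w(m)$. By \eqref{eq:frac},
\begin{equation}\label{eq:TP}
T(m)P(m)=m\,U_b(m)=Cm\int_0^\infty(x-m)_+^\beta\,T(x)\dd x,\qquad m\ge0.
\end{equation}
By symmetry, $P(m)$ is the expected value at $x=|Y|$ of $\frac12\big[(m+x)^b+(m-x)^{\langle b\rangle}\big]$. This function has zero derivative at $x=0$, so Taylor's formula gives
\begin{equation}\label{eq:P}
P(m)=m^b+C\int_0^\infty k(m,x)T(x)\dd x,\qquad k(m,x)=(m+x)^\beta+(m-x)^{\langle\beta\rangle}\ge0,
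\end{equation}
for $m\ge0$. The behavior of the kernel $k$ changes at $\beta=1$, and we treat the two ranges separately.

\begin{proof}[Proof for $3<p\le4$]
Let $Y_1,Y_2$ be the variable $Y$ and the variable $Z_s$ with the same variance, labelled so that $c(Y_1)\le c(Y_2)$. Let $\phi=T^{(1)}-T^{(2)}$. Then $\int_0^\infty\phi=0$ by \eqref{eq:mom}, and $\phi(x)_+=o(x^{-\beta-3})$ by \eqref{eq:kappa}. Subtracting the two instances of \eqref{eq:TP}, and using \eqref{eq:polar}, \eqref{eq:P} and $\int_0^\infty\phi=0$, we find
$$
\phi(m)\bar P(m)=\int_0^\infty\phi(x)K(x,m)\dd x,\qquad
K(x,m)=2Cm(x-m)_+^\beta+C\,\bar T(m)\big(2m^\beta-k(m,x)\big).
$$
As $\beta\le1$, the function $k(m,\cdot)$ is nonincreasing, and $k(m,0)=2m^\beta$. Hence $K\ge0$.

Next, $C\int_0^xm(x-m)^\beta\dd m=x^b$ and $k(m,x)+k(x,m)=2(m+x)^\beta$. With \eqref{eq:P} this gives, for $x>0$,
$$
\zeta(x):=\bar P(x)-\int_0^\infty K(x,m)\dd m=2C\int_0^\infty\bar T(m)\big((m+x)^\beta-m^\beta\big)\dd m>0.
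$$
Integrate the inequality $\phi(m)_+\bar P(m)\le\int_0^\infty\phi(x)_+K(x,m)\dd x$ over $0<m<R$. We obtain
$$
\int_0^R\phi(x)_+\,\zeta(x)\dd x\le\int_R^\infty\phi(x)_+\int_0^RK(x,m)\dd m\dd x.
$$
The inner integral is at most $CR^2x^\beta+2C\int_0^\infty m^\beta\bar T(m)\dd m$, so the right-hand side tends to zero as $R\to\infty$. Thus $\phi\le0$ on $[0,\infty)$. Since its integral there is zero, $\phi=0$.
\end{proof}

For $p>4$ we need a single-crossing property of $k$.

\begin{lemma}\label{lem:cross}
Let $\beta>1$, $m>0$ and $\lambda>1$, and put $N(x)=m\,\partial_mk(m,x)-\lambda k(m,x)$. There is $x_*\in[0,\infty)$ such that $N>0$ on $(0,x_*)$ and $N<0$ on $(x_*,\infty)$.
\end{lemma}

\begin{proof}
Let $\gamma=\beta-1$ and $z=(m-x)/(m+x)$, which decreases from $1$ to $-1$ as $x$ runs over $(0,\infty)$. Then $k>0$ and
$$
\mathcal E(z):=\frac{m\,\partial_mk}{k}=\frac\beta2\cdot\frac{(1+z)(1+|z|^\gamma)}{1+z|z|^\gamma}
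=\frac\beta2\Big[1+\tanh\big(\artanh z+\artanh|z|^\gamma\big)\Big].
$$
The function $\mathcal E$ is continuous, is strictly increasing on $[0,1)$, and tends to $1$ as $z\to-1$. For $z=-e^{-t}$ with $t>0$, the derivative in $t$ of the argument of $\tanh$ equals
$$
\frac1{2\sinh t}-\frac{\gamma}{2\sinh(\gamma t)},
$$
which has the sign of $\gamma-1$. Hence on $(-1,0]$ the function $\mathcal E$ is strictly increasing if $\gamma>1$, and is at most $1$ if $\gamma\le1$. In both cases $\mathcal E-\lambda$ is negative near $z=-1$ and has at most one zero, to the right of which it is positive.
\end{proof}

\begin{proof}[Proof for $p>4$]
We attach to $Y$ a function $\Theta$ that is constant for the Student $t$ distribution, and we compare $Y$ with the variable $Z_s$ selected by the maximum of $\Theta$. A subscript $s$ on $T$, $P$, $w$ or $\Theta$ refers to $Z_s$.

\emph{Step 1: choice of the scale.} Since $b>3$, the function $P$ is odd and of class $C^3$, with
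$$
P'(m)=b\,\E|m-Y|^{b-1},\qquad P'''(m)=b(b-1)(b-2)\,\E|m-Y|^{b-3}.
$$
So $w(m)=\int_0^1P'(tm)\dd t$ and $T=U_b/w$ are of class $C^1$ on $\R$. From $T(-m)-T(m)=m$ we get $T'(0)=-1/2$. By symmetry, for $m>0$,
\begin{equation}\label{eq:bP}
bP(m)-mP'(m)=\frac b2\,\E\Big[|Y|\Big((m+|Y|)^{b-1}-\big|m-|Y|\big|^{b-1}\Big)\Big]>0.
\end{equation}
We may therefore define
$$
\Theta(m)=\frac{mP'(m)-P(m)}{m^2\big(bP(m)-mP'(m)\big)},\qquad m>0.
$$
As $m\to\infty$, the numerator is asymptotic to $(b-1)m^b$, and \eqref{eq:bP} is asymptotic to $b(b-1)\E[Y^2]m^{b-2}$ by dominated convergence. Together with Taylor's formula at $0$, this shows that $\Theta$ extends continuously to $[0,\infty]$, with
\begin{equation}\label{eq:ends}
\Theta(0)=\frac{(b-2)\,\E|Y|^{b-3}}{3\,\E|Y|^{b-1}},\qquad\Theta(\infty)=\frac1{b\,\E[Y^2]}.
\end{equation}
Define $s>0$ by
\begin{equation}\label{eq:s}
s^{-2}=\max_{[0,\infty]}\Theta.
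\end{equation}
By \eqref{eq:student}, $P_s(m)=m(s^2+m^2)^{(b-1)/2}$. Hence, for $m>0$,
$$
\lambda(m):=\frac{mP_s'(m)}{P_s(m)}=1+\frac{(b-1)m^2}{s^2+m^2}\in(1,b),\qquad\text{and}\qquad\Theta_s\equiv s^{-2}.
$$
The quantity $m^2\Theta(m)$ is the image of $mP'(m)/P(m)$ under $t\mapsto(t-1)/(b-t)$, which is strictly increasing on $(-\infty,b)$. So \eqref{eq:s} gives $mP'(m)/P(m)\le\lambda(m)$. It follows that $v=w_s/w$ is nondecreasing on $[0,\infty)$. Its limit at infinity is $1$, so $0<v\le1$.

\emph{Step 2: the ratio $h=T/T_s$ is nondecreasing on $[0,\infty)$.} For $m\ge0$, let $Q(m,\cdot)$ be the probability measure with density proportional to $(x-m)_+^\beta T_s(x)$. From $T=U_b/w$ and \eqref{eq:frac},
$$
h=Vh,\qquad\text{where}\quad Vf(m)=v(m)\int f(x)\,Q(m,\mathrm dx).
$$
For $m<m'$, the ratio $(x-m')_+^\beta/(x-m)^\beta$ is nondecreasing in $x>m$. Thus $Q(m,\cdot)$ increases with $m$ in the likelihood ratio order, and hence stochastically. Consequently $V$ preserves the class of bounded, nonnegative, nondecreasing functions, and every $V^n1$ is nondecreasing.

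By \eqref{eq:kappa}, $h$ is bounded and has a limit $h_\infty>0$ at infinity. The Markov chain with kernel $Q$ moves only to the right, and from every state it lands beyond $R$ with probability at least $Q(0,(R,\infty))>0$. So it tends to infinity almost surely. Since $v\le1$,
$$
|h-h_\infty V^n1|=|V^n(h-h_\infty)|\le Q^n|h-h_\infty|\longrightarrow0\quad\text{pointwise}.
$$
Therefore $h$ is nondecreasing.

Differentiating $T=hT_s$ at $0$, where $T'(0)=T_s'(0)=-1/2$, gives
$$
h(0)=1+2T_s(0)h'(0)\ge1.
$$
If $h$ is constant on $[0,\infty)$, this shows that $h\equiv1$, and the proof is complete. Suppose from now on that $h$ is not constant. We show that $\Theta<s^{-2}$ at every point of $[0,\infty]$, contrary to \eqref{eq:s}.

\emph{Step 3: the points $0<m<\infty$.} Take $N$ and $x_*$ from Lemma \ref{lem:cross} with $\lambda=\lambda(m)$. Applying \eqref{eq:P} to $Y$ and to $Z_s$ gives
\begin{align*}
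mP'(m)-\lambda P(m)&=(b-\lambda)m^b+C\int_0^\infty N(x)T_s(x)h(x)\dd x,\\
0&=(b-\lambda)m^b+C\int_0^\infty N(x)T_s(x)\dd x.
\end{align*}
Subtract $h(x_*)$ times the second line from the first:
$$
mP'(m)-\lambda P(m)=(b-\lambda)m^b\big(1-h(x_*)\big)+C\int_0^\infty N(x)T_s(x)\big(h(x)-h(x_*)\big)\dd x.
$$
The first term is nonpositive because $h\ge1$. The integrand is nonpositive, and it is negative on some interval because $h$ is continuous and not constant. Hence $mP'(m)/P(m)<\lambda(m)$, that is, $\Theta(m)<s^{-2}$.

\emph{Step 4: the endpoints.} By \eqref{eq:mom}, $\E[Y^2]>\E[Z_s^2]$. So \eqref{eq:ends} gives $\Theta(\infty)<\Theta_s(\infty)=s^{-2}$.

For the endpoint $0$, put $\gamma=b-3>0$ and $M_r=\E|Y|^r/\E|Z_s|^r$. By \eqref{eq:ends}, we must show that $M_\gamma<M_{\gamma+2}$. For $1<r\le b$, formula \eqref{eq:mom} says that $M_r$ is the mean of $h$ under the density proportional to $x^{r-2}T_s(x)$ on $(0,\infty)$.

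If $\gamma>1$, the functions $h(x)$ and $x^2$ have strictly positive covariance under this density with $r=\gamma$, and this is the required inequality. If $\gamma\le1$, we have $M_{\gamma+2}>h(0)$, so it suffices to show that $M_\gamma\le h(0)$. For $\gamma=1$ this follows from $\E|Y|=2T(0)$. For $\gamma<1$ it follows from
$$
\E|Y|^\gamma=\gamma(1-\gamma)\int_0^\infty x^{\gamma-2}\,\E[\min(|Y|,x)]\dd x=2\gamma(1-\gamma)\int_0^\infty x^{\gamma-2}\big(T(0)-T(x)\big)\dd x
$$
and from $T(0)-T(x)\le h(0)\big(T_s(0)-T_s(x)\big)$.

Thus $\Theta<s^{-2}$ on $[0,\infty]$, which is the desired contradiction. Hence $h\equiv1$ and $Y\overset{d}{=}Z_s$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}\label{A:ex}

\textbf{Proposition \ref{prop:ex}.} For every integer $q\ge3$, the class $\cC_{q+1,q}$ is larger than the Student $t$ family. For odd $q$, the vectors formed by the first $q$ moments and the tail constant of its members cover a non-empty open set.

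\begin{proof}
Here $b=q$ and $\delta=1$, so \eqref{eq:id} says that $D_qU_q$ is constant. For $Z_1$, \eqref{eq:student} gives $D_q'/D_q=-U_q'/U_q=q(1+m^2)^{-1/2}$. By symmetry, $(D_q,U_q)$ is then proportional to $(e^{\theta_0},e^{-\theta_0})$, where $\theta_0(m)=q\arsinh m$.

If $q$ is odd, $\sinh\theta_0$ is a polynomial of degree $q$. We let $S$ be a nearby polynomial of that degree and put $\theta=\arsinh S$. If $q$ is even, $m^{-2}\sinh^2(\theta_0(m)/2)$ is a positive polynomial of degree $q-2$. We let $S$ be a nearby polynomial of that degree and put $\theta(m)=2\arsinh\big(m\sqrt{S(m)}\big)$.

In both cases $\theta$ is smooth and $e^\theta+(-1)^qe^{-\theta}$ is a polynomial of degree $q$, namely $2S$ or $2+4m^2S$. We can therefore define
$$
f=(e^\theta)^{(q+1)}=(-1)^{q+1}(e^{-\theta})^{(q+1)}.
$$
Near each of $m=\pm\infty$, the function $|m|^qe^{-|\theta(m)|}$ is analytic jointly in $1/m$ and in the coefficients of $S$. Hence $(1+m^2)^{q+1/2}f(m)$ is jointly continuous in $m\in[-\infty,\infty]$ and in these coefficients. It is a positive constant when $\theta=\theta_0$. By compactness, $f$ is positive and integrable for all sufficiently close $S$.

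Repeated integration by parts gives
$$
q!\,e^{\theta(m)}=\int(m-y)_+^qf(y)\dd y,\qquad q!\,e^{-\theta(m)}=\int(y-m)_+^qf(y)\dd y.
$$
So a variable $Y$ with density proportional to $f$ has constant $D_qU_q$, and it belongs to $\cC_{q+1,q}$ by Lemma \ref{lem:id}. Moreover $D_q/U_q=e^{2\theta}$. By Proposition \ref{prop:tail}, a Student $t$ member of the class has $2q$ degrees of freedom, and so it corresponds to $\theta(m)=q\arsinh((m-\mu)/s)$. This smooth two-parameter family cannot cover an open set of polynomials $S$, which have at least three free coefficients.

Finally, let $q$ be odd and let $r>0$ be the leading coefficient of $S$. The polynomial $\E[(m-Y)^q]=D_q(m)-U_q(m)$ is monic and proportional to $S$, so it equals $S/r$. It follows that $U_q(m)=e^{-\theta(m)}/(2r)\sim m^{-q}/(4r^2)$ as $m\to\infty$. Thus $S/r$ prescribes the first $q$ moments, and $c(Y)$ is a fixed multiple of $r^{-2}$. These $q+1$ numbers range over an open set as $S$ does.
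\end{proof}

\end{document}
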